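# Synthetic Data Provably Shrinks the Uncertainty in Few-Shot Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2025) bounded the test error of a model trained on $n$ real and $g$ synthetic samples through its behavior on $K$ local areas. Their uncertainty term has order $\sqrt{K/n}+\sqrt{K/g}$, so it stays at the real-data level however good the generator is. We prove a bound whose uncertainty term is computed from the two datasets and *falls to $K^{1/4}/\sqrt n$ when the generator gives the areas the right masses*. The bound remains valid for a poor generator. It also allows the generator to be fine-tuned on the same real samples. If fine-tuning uses $m$ nats and leaves a $\chi^2$-mismatch $\Delta^2$, the leading term at loss level $\varepsilon$ and constant confidence is
$$\sqrt{\varepsilon\,\min\Big\{\frac Kn,\ \Delta^2+\frac Kg+\frac{\sqrt K+m}{n}\Big\}}.$$
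We show that this term is optimal up to a constant factor in all parameters, and that the one additional term is optimal up to logarithmic factors. No bound that ignores the synthetic data can achieve these rates.

## 1. Introduction

When labeled examples are scarce, it is now common to fine-tune a generator on them, draw a large synthetic set, and train a predictor on both sets. Nguyen et al. (2025) analyzed this pipeline by cutting the data space into $K$ areas. Their main theorem bounds the test error by losses, discrepancy and robustness terms, and an uncertainty term of order $\sqrt{K/n}+\sqrt{K/g}$.

That theorem does not exhibit a statistical gain from synthetic data. Its proof starts from a bound for the real sample and adds nonnegative quantities. Moreover, few-shot learning has only a constant number of real samples per area, so $\sqrt{K/n}$ does not tend to zero. This leaves four questions:

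*1. Can synthetic samples give a smaller bound than real samples alone, without trusting the generator?*
*2. How many synthetic samples are useful?*
*3. What does it cost to fine-tune the generator on the same real samples?*
*4. How small can the uncertainty term be?*

Our approach uses the real sample to *check* the masses that the generator gives to the areas, which takes far fewer samples than estimating them. The contributions are:

- *Upper bound:* We give an error bound with a computable uncertainty term that adapts to the unknown quality of the generator. For a good generator, $K$ is replaced by $\sqrt K$. The term also shrinks with the loss of the model.
- *Fine-tuning:* A generator that extracts $m$ nats from the real sample changes $\sqrt K$ into $\sqrt K+m$ in the leading term. The usual correction for adaptivity would give $\sqrt{Km}$.
- *Lower bound:* The resulting rate is optimal among all bounds valid for arbitrary trained models. The match is up to constants for pretrained generators, and for all generators when $n\varepsilon\ge K$. Otherwise a factor $\ln^{5/2}K$ remains.

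The improvement concerns rates. Our constants are explicit but large, and we report no experiments.

*Organization:* Section 2 reviews earlier work. Section 3 states the results, and Section 4 explains how to evaluate and use the bound. All proofs are in Appendix A.

## 2. Related Works

### 2.1 Robustness and Synthetic Data

Partition-based bounds go back to Xu & Mannor (2012). Kawaguchi et al. (2022) replaced $K$ by the number of occupied areas times $\ln(2K/\delta)$, and gave a variant weighted by local losses. Than et al. (2025) combined these uncertainty terms with averaged local robustness. These results use real data only. Theorem 3.6 shows that every such bound has worst-case slack of order $\sqrt{K/n}$ at constant loss.

For synthetic data, Zheng et al. (2023) and Shidani et al. (2025) give stability bounds involving a distance between the real and synthetic distributions. Odunlami et al. (2026) obtain transfer rates under density-ratio conditions, and point out that such conditions are hard to verify. Our uncertainty term needs no prior knowledge of the generator's quality.

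### 2.2 Testing and Confidence Sets

The gap between testing and estimation is classical. Identity testing on $K$ symbols takes order $\sqrt K$ samples (Paninski, 2008; Acharya et al., 2015), also with $\chi^2$-tolerance and Hellinger separation (Daskalakis et al., 2018). The dependence on the confidence level is known (Diakonikolas et al., 2018; Zhang, 2026). The same gap underlies adaptive confidence balls (Li, 1989; Robins & van der Vaart, 2006) and PAC verification (Goldwasser et al., 2021; Mutreja & Shafer, 2023). The idea of checking an untrusted distribution comes from these works.

Those identity tests need a reference that is independent of the test sample. A fine-tuned generator is not independent of it. The standard remedy runs the test at level $\delta e^{-m}$ (Dwork et al., 2015; Esposito et al., 2021), which costs $\sqrt{Km}$. Our main new step is a statistic whose fluctuation of order $\sqrt K$ is *the same for all references*, so that this fluctuation needs no correction.

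Zhang (2026) also uses convex scores with a linear part subtracted. Our use of negative association follows Agrawal (2022). The lower bounds use Paninski's perturbations, Assouad's argument, and moment matching as in Wu & Yang (2016).

## 3. The Statistical Value of Synthetic Data for Few-Shot Models

### 3.1 Preliminaries

*Notations:* $F(P,h)$ and $F(S,h)$ are the expected and empirical losses of a model $h$. We write $x\vee y=\max\{x,y\}$ and $0/0=0$. The letter $c$ denotes positive universal constants.

*Problem setting:* The real set $S$ has $n\ge2$ i.i.d. samples from $P_0$. A generator $P_g$ is chosen, possibly using $S$. Given $S$ and $P_g$, the synthetic set $G$ has $g$ i.i.d. samples from $P_g$.

Fix a partition $\mathcal Z_1,\dots,\mathcal Z_K$ of the data space. Let $S_i,G_i$ be the samples in $\mathcal Z_i$, with sizes $n_i,g_i$, and put
$$p_i=P_0(\mathcal Z_i),\qquad q_i=P_g(\mathcal Z_i),\qquad u_i=g_i/g .$$
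As in Nguyen et al. (2025), the loss is bounded and Lipschitz in the output: $0\le\ell(h,z)\le C_h$ with $C_h>0$, and $|\ell(h,z)-\ell(h,z')|\le L_h\|h(z)-h(z')\|$ for $z,z'$ in the same area.

**Definition 3.1** (Nguyen et al., 2025). The discrepancy $\bar d_h(G_i,S_i)$ is the average of $\|h(z)-h(s)\|$ over $z\in G_i$ and $s\in S_i$. The local robustness at a finite set $A\subseteq\mathcal Z_i$ is
$$\mathcal R_h(A,\mathcal Z_i|P)=\frac1{|A|}\sum_{s\in A}\mathbb E_{z\sim P}\big[\|h(z)-h(s)\|\ \big|\ z\in\mathcal Z_i\big].$$
Averages over empty sets and over areas of zero mass are zero.

Each dataset gives a loss-plus-robustness term:
$$B_S=F(S,h)+L_h\sum_i\frac{n_i}n\mathcal R_h(S_i,\mathcal Z_i|P_0),\qquad B_G=F(G,h)+L_h\sum_i\frac{g_i}g\mathcal R_h(G_i,\mathcal Z_i|P_0).$$
When $S$ and $G$ occupy the same areas, Theorem 3.3 of Nguyen et al. (2025) states that, with probability at least $1-\delta$,
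$$\begin{aligned}F(P_0,h)\le{}& B_S+F(P_g,h)+\sum_i\frac{g_i}g\Big[L_h\bar d_h(G_i,S_i)+L_h\mathcal R_h(G_i,\mathcal Z_i|P_g)-F(S_i,h)\Big]\\&+C_h\big(n^{-1/2}+g^{-1/2}\big)\sqrt{2K\ln2+2\ln(2/\delta)}.\end{aligned}\tag{1}$$

A generator that memorizes $S$ would pass any check against $S$, so we must quantify fine-tuning. We use a maximal-leakage condition (Esposito et al., 2021).

**Definition 3.2** (Fine-tuning budget). The generator has *budget* $m\ge0$ if there is a probability measure $\nu$, not depending on $S$, such that $\Pr(u\in A\mid S)\le e^m\nu(A)$ for all $A$.

A pretrained generator has budget $0$. Any rule that selects from a fixed list of at most $e^m$ generators has budget $m$: take $\nu$ to be the average of their laws of $u$.

**Definition 3.3** (Fidelity statistic). Let $H_j=\sum_{l=1}^j1/l$ and $\psi(k)=\sum_{0\le j<k}H_j$. For $x\in[0,n]$ define
$$\Phi(x)=\mathbb E\,\psi\big(\mathrm{Bin}(n,x/n)\big),\qquad \beta(k,x)=\psi(k)-\Phi(x)-\Phi'(x)(k-x).$$
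For $\tau\in(0,1]$, the *fidelity statistic* is
$$V_\tau=\sum_{i=1}^K\frac{1+nu_i}{\tau+nu_i}\,\beta(n_i,nu_i).$$

Finally, let $\Delta\in[0,\infty]$ satisfy $\mathbb E\sum_i(p_i-q_i)^2/q_i\le\Delta^2$, where the expectation is over the choice of generator. Only area masses enter, so $\Delta$ can be zero even when $P_0$ and $P_g$ are mutually singular.

### 3.2 Main Theorem

The following theorem is proved in Appendix A.1.

**Theorem 3.4.** *Let the generator have budget $m$. Fix $\delta\in(0,1)$ and $\tau\in(0,1]$, and put $t=\ln(8/\delta)$ and*
$$E=32\sqrt{Kt}+\frac{3100(m+t)}\tau,\qquad \rho_G=\frac{24}{n}\big((V_\tau\vee0)+E\big),\qquad \rho_S=\frac{8(K\ln2+t)}n .$$
*With probability at least $1-\delta$, simultaneously for all models $h$,*
$$F(P_0,h)\le B_G+\sqrt{C_h\rho_G\big(B_G+C_hK\tau/n\big)}+C_h\rho_G,\tag{2}$$
$$F(P_0,h)\le B_S+\min\Big\{\tfrac14C_h\sqrt{\rho_S},\ \sqrt{C_h\rho_SB_S}+C_h\rho_S\Big\},\tag{3}$$
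*and*
$$\rho_G\le120\chi_\tau+\frac{48E}n,\qquad\text{where }\ \chi_\tau=\sum_i\frac{(p_i-u_i)^2}{u_i+\tau/n}.\tag{4}$$
*If $\tau\ge n/g$, then $\mathbb E\chi_\tau\le2\Delta^2+4K/g$.*

The new content is (2) and (4). Inequality (3) follows from standard concentration and serves as a fallback.

The parameter $\tau$ can be selected without knowing $\Delta$. Put $\rho_0=(\sqrt{Kt}+m+t)/n$. For each integer $1\le j\le1+\log_2K$, apply Theorem 3.4 with
$$\delta_j=\delta e^{-j},\qquad \tau_j=\min\Big\{1,\ \frac ng+\frac{m+t+j}{2^jn\rho_0}\Big\}.\tag{5}$$
Let $U^*(h)$ be the smallest resulting right-hand side of (2) or (3). To describe its size, define
$$\rho=\frac tn+\min\Big\{\frac Kn,\ \Delta^2+\frac Kg+\frac{\sqrt{Kt}+m}n\Big\},\qquad \omega=\frac{\sqrt{K\min\{m,K\}}}n,\qquad r(\varepsilon)=\sqrt{\varepsilon\rho}+\rho+\omega.\tag{6}$$

**Corollary 3.5.** *With probability at least $1-\delta$, $F(P_0,h)\le U^*(h)$ for all $h$. With probability at least $0.9-\delta$, for all $h$,*
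$$U^*(h)\le B+c\,C_h\,r(B/C_h),$$
*where $B=B_S$ if the minimum defining $\rho$ equals $K/n$, and $B=B_G$ otherwise.*

The proof is in Appendix A.2. We draw four consequences, taking $\delta$ constant and $B\le C_h$ when quoting rates.

1. *Synthetic data lowers the uncertainty.* Suppose $m=0$, $n\ge\sqrt K$, $g\ge n\sqrt K$ and $\Delta^2\le\sqrt K/n$. Then the uncertainty term is $O(C_hK^{1/4}/\sqrt n)$. With a fixed number of real samples per area it vanishes like $K^{-1/4}$, whereas the term in (1) does not vanish.

2. *The useful synthetic sample size is $n\sqrt K$.* For an exact pretrained generator, the rate starts to improve at $g\asymp n$ and stops improving at $g\asymp n\sqrt K$.

3. *Moderate fine-tuning is free.* When $n\ge K$, the rate in item 1 persists for all $m\le\sqrt K$.

4. *Nothing is lost relative to (1).* The proof of (1) uses $\sum_i\frac{g_i}gF(S_i,h)-F(G,h)\le L_h\sum_i\frac{g_i}g\bar d_h(G_i,S_i)$ and a high-probability bound on $F(G,h)-F(P_g,h)$. Adding the two shows that, on that event, the right-hand side of (1) is at least $B_S+C_h\sqrt{(2K\ln2+2\ln(2/\delta))/n}$. This exceeds the right-hand side of (3), at level $\delta$ or $\delta/e$.

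**Remark** (Learned partitions). For a pretrained generator we may condition on $G$. Then (2)–(4) hold for any partition computed from $G$, such as K-means. Merging the areas that $G$ misses replaces $K$ by at most one plus the number of areas it occupies.

### 3.3 Tightness

To isolate the uncertainty term, consider the *finite model*: $\mathcal Z=[K]$, $\mathcal Z_i=\{i\}$, $h\in\{0,1\}^K$, $\ell(h,i)=h_i$ and $C_h=L_h=1$. All robustness terms vanish here.

An *instance* consists of $P_0$ and a possibly randomized rule that uses $S$ to select $P_g$ from a list of at most $e^m$ distributions. A function $U(h)=U(S,G,h)$ is a *valid bound* if, in every instance, with probability at least $1-\delta$ we have $F(P_0,h)\le U(h)$ for all $h$. This is equivalent to validity for every training algorithm, since for a given $P_0$ some algorithm outputs a violating $h$ whenever one exists.

**Theorem 3.6.** *In the finite model, let $K\ge3$, $\delta\le1/16$ and $\rho+\omega\le\varepsilon\le1$.*

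*(a) $U^*$ is valid. In every instance with mismatch at most $\Delta^2$, with probability at least $0.9-\delta$, every $h$ with $F(P_0,h)\le\varepsilon$ satisfies*
$$U^*(h)-F(P_0,h)\le c\big(\sqrt{\varepsilon\rho}+\omega\big).$$

*(b) For every valid $U$ there is an instance with mismatch at most $\Delta^2$ in which, with probability at least $1/4$, some $h$ with $F(P_0,h)\le\varepsilon$ satisfies*
$$U(h)-F(P_0,h)\ge c\Big(\sqrt{\varepsilon\rho}+\frac{\omega}{\ln^{5/2}K}\Big).$$

The proof is in Appendix A.3. If $m\le t$, or $m\ge K$, or $n\varepsilon\ge K$, then $\omega\le\sqrt{\varepsilon\rho}$ and the two parts match up to constants.

A valid bound that ignores $G$ is valid for every $m$. Taking $m=K$ shows that its worst-case slack is at least $c\sqrt{\varepsilon(K+t)/n}$ for $(2K+t)/n\le\varepsilon\le1$. Hence **no refinement of the real-data bounds can reproduce the gain in Corollary 3.5.**

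### 3.4 Asymptotic Case

Suppose that $P_g$ itself is available, which we denote by $g=\infty$. Let $\bar d_h(P_0,P_g|\mathcal Z_i)$ be the mean of $\|h(z)-h(z')\|$ for independent $z\sim P_0$ and $z'\sim P_g$, both conditioned on $\mathcal Z_i$.

**Corollary 3.7.** *The results above hold for $g=\infty$, with $u=q$ and*
$$B_G=F(P_g,h)+L_h\sum_iq_i\,\bar d_h(P_0,P_g|\mathcal Z_i).$$
*In Theorem 3.6, $U$ may then depend on $P_g$.*

The proofs are the same, with averages over $G_i$ replaced by conditional expectations under $P_g$, and with $\chi_\tau\le\sum_i(p_i-q_i)^2/q_i$. The corresponding limit in Nguyen et al. (2025, Theorem 3.4) retains the term $\sqrt{K/n}$.

## 4. Algorithmic Consequences

### 4.1 Evaluating the Uncertainty Term

The statistic depends only on the counts $n_i$ and $g_i$. Both $\Phi(x)$ and $\Phi'(x)=\mathbb EH_{\mathrm{Bin}(n-1,x/n)}$ are finite sums. All radii on the grid (5) can therefore be computed in $O(Kn+K\log K)$ arithmetic operations, before any predictor is trained.

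### 4.2 Minimizing the Bound

For a fixed loss range, the right-hand side of (2) depends on $h$ only through $B_G$ and increases with it. In an area containing real samples, the triangle inequality gives
$$\mathcal R_h(G_i,\mathcal Z_i|P_0)\le\bar d_h(G_i,S_i)+\mathcal R_h(S_i,\mathcal Z_i|P_0).$$
So (2) supports training on the synthetic loss with the discrepancy penalty of Nguyen et al. (2025). It also asks for robustness in areas that contain only synthetic samples.

As in (1), robustness under $P_0$ is a population quantity. It is at most the oscillation of $h$ on the area.

## 5. Conclusion

An untrusted generator can reduce the uncertainty in partition-based bounds from $\sqrt{K/n}$ to $K^{1/4}/\sqrt n$. We determined how this gain depends on the mismatch, the synthetic sample size, the fine-tuning budget, the confidence and the loss level.

Numerically useful constants and the exact logarithmic factor in front of $\omega$ remain open. Generators with budget $m\ge K$ give no gain in rate, so handling them requires more information about the fine-tuning procedure than its budget.

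## References

- Acharya, J., Daskalakis, C., Kamath, G. Optimal testing for properties of distributions. NeurIPS, 2015.
- Agrawal, R. Finite-sample concentration of the empirical relative entropy around its mean. arXiv:2203.00800, 2022.
- Daskalakis, C., Kamath, G., Wright, J. Which distribution distances are sublinearly testable? SODA, 2018.
- Diakonikolas, I., Gouleakis, T., Peebles, J., Price, E. Sample-optimal identity testing with high probability. ICALP, 2018.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- Esposito, A. R., Gastpar, M., Issa, I. Generalization error bounds via Rényi-, f-divergences and maximal leakage. IEEE Trans. Inf. Theory, 2021.
- Goldwasser, S., Rothblum, G., Shafer, J., Yehudayoff, A. Interactive proofs for verifying machine learning. ITCS, 2021.
- Joag-Dev, K., Proschan, F. Negative association of random variables with applications. Ann. Statist., 1983.
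- Kawaguchi, K., Deng, Z., Luh, K., Huang, J. Robustness implies generalization via data-dependent generalization bounds. ICML, 2022.
- Li, K.-C. Honest confidence regions for nonparametric regression. Ann. Statist., 1989.
- Mutreja, S., Shafer, J. PAC verification of statistical algorithms. COLT, 2023.
- Nguyen, L.-C., Nguyen-Tri, Q., Tran Khanh, B., Le, D. D., Tran-Thanh, L., Than, K. Provably improving generalization of few-shot models with synthetic data. ICML, 2025.
- Odunlami, L., Riedlinger, T., Gottschalk, H. When does training on synthetic data provably work? arXiv:2610.28036, 2026.
- Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
- Robins, J., van der Vaart, A. Adaptive nonparametric confidence sets. Ann. Statist., 2006.
- Shidani, A., et al. Beyond real data: synthetic data through the lens of regularization. Preprint, 2025.
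- Than, K., Phan, D., Vu, G. Gentle local robustness implies generalization. Machine Learning, 2025.
- Wu, Y., Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.
- Xu, H., Mannor, S. Robustness and generalization. Machine Learning, 2012.
- Zhang, X. Tilt and hide: instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951, 2026.
- Zheng, C., Wu, G., Li, C. Toward understanding generative data augmentation. NeurIPS, 2023.

## A. Proofs

### A.1 Proof of Theorem 3.4

We use Lemmas A.1–A.4 from Appendix A.4. Put
$$\mu_i=np_i,\quad \bar\mu_i=\min\{\mu_i,1\},\quad \lambda_i=nu_i,\quad M=m+t,\quad w(x)=\frac{1+x}{\tau+x}.$$
The function $w$ is nonincreasing, with values in $[1,1/\tau]$. Hence
$$n\sum_i\frac{(p_i-u_i)^2}{(p_i\vee u_i)+\tau/n}\ \le\ D:=\sum_iw(\lambda_i)\frac{(\mu_i-\lambda_i)^2}{1+(\mu_i\vee\lambda_i)}\ \le\ n\chi_\tau.\tag{7}$$

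Let $\eta_i=\Phi'(\mu_i)-\Phi'(\lambda_i)$ and $b_i=\Phi(\mu_i)-\Phi(\lambda_i)-\Phi'(\lambda_i)(\mu_i-\lambda_i)$. By definition, $\beta(k,\lambda_i)=\beta(k,\mu_i)+b_i+\eta_i(k-\mu_i)$. Thus $V_\tau=Q_0+Q_1+Q_2$, where
$$Q_0=\sum_iw(\mu_i)\beta(n_i,\mu_i),\qquad Q_1=\sum_i\big(w(\lambda_i)-w(\mu_i)\big)\beta(n_i,\mu_i),$$
$$Q_2=\sum_iw(\lambda_i)\big(b_i+\eta_i(n_i-\mu_i)\big).$$
The term $Q_0$ does not involve the generator.

**Step 1: the common term.** Since $w(\mu_i)\bar\mu_i\le2$, Lemma A.2 gives $\ln\mathbb Ee^{sQ_0}\le256Ks^2$ for $|s|\le\tau/4$. Apply Markov's inequality with $|s|=\min\{\tau/4,\sqrt{t/(256K)}\}$. With probability at least $1-2e^{-t}$,
$$|Q_0|\le32\sqrt{Kt}+4t/\tau.\tag{8}$$

**Step 2: a fixed reference.** Let $u$ be deterministic. We have
$$w(\lambda)-w(\mu)=\frac{(1-\tau)(\mu-\lambda)}{(\tau+\lambda)(\tau+\mu)},\qquad \frac{\bar\mu^2}{(\tau+\mu)^2}\le\frac2{1+\mu}\le\frac{2(1+\lambda)}{1+(\mu\vee\lambda)}.$$
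Therefore $\sum_i(w(\lambda_i)-w(\mu_i))^2\bar\mu_i^2\le2D/\tau$. Lemma A.2 gives $\ln\mathbb Ee^{sQ_1}\le128s^2D/\tau$ for $|s|\le\tau/4$.

For real $x_i$, the multinomial law satisfies
$$\ln\mathbb Ee^{\sum_ix_i(n_i-\mu_i)}=n\ln\sum_ip_ie^{x_i}-\sum_i\mu_ix_i\le\sum_i\mu_i(e^{x_i}-1-x_i).$$
Apply Lemma A.3 in each area with $\sigma=\tau w(\lambda_i)/2\le1/2$. This yields
$$\ln\mathbb Ee^{-\tau Q_2/2}\le-\frac\tau2\cdot\frac D{12},\qquad \ln\mathbb Ee^{\tau Q_2/2}\le\frac\tau2\cdot4n\chi_\tau .$$
Use Markov's inequality four times, with $|s|=\tau/3072$ for $Q_1$. Outside an event of probability at most $4e^{-M}$,
$$|Q_1|\le\frac D{24}+\frac{3072M}\tau,\qquad \frac D{12}-\frac{2M}\tau\le Q_2\le4n\chi_\tau+\frac{2M}\tau.\tag{9}$$

**Step 3: a fine-tuned reference.** Let $\mathcal B$ be the set of pairs $(S,u)$ violating (9). By Definition 3.2 and Fubini's theorem,
$$\Pr\big((S,u)\in\mathcal B\big)\le e^m\int\Pr\big((S,v)\in\mathcal B\big)\,\nu(dv)\le4e^{-t}.$$
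When (8) and (9) hold, (7) gives $D/24-E\le V_\tau\le5n\chi_\tau+E$. The upper inequality proves (4). The lower one gives $D\le n\rho_G$.

**Step 4: from masses to losses.** Let $a_i=\mathbb E_{P_0}[\ell(h,z)\mid z\in\mathcal Z_i]\in[0,C_h]$, so that $F(P_0,h)=\sum_ip_ia_i$. The Lipschitz assumption gives $a_i\le F(A,h)+L_h\mathcal R_h(A,\mathcal Z_i|P_0)$ for every nonempty finite $A\subseteq\mathcal Z_i$. Hence
$$\sum_iu_ia_i\le B_G,\qquad \sum_i\frac{n_i}na_i\le B_S.$$
By (7), Lemma A.4 applies to $a/C_h$ with $s=\tau/n$ and radius $\rho_G$. This proves (2) for all $h$ at once.

**Step 5: the fallback.** Apply Hoeffding's inequality to each of the $2^K$ unions of areas. With probability at least $1-e^{-t}$, we get $\sum_i(p_i-n_i/n)a_i\le C_h\sqrt{\rho_S}/4$ for all $a\in[0,C_h]^K$.

Next, Facts 1 and 2 of Appendix A.4 and the Cauchy–Schwarz inequality give $\mathbb E\exp\big(\frac14\sum_i\mathrm{kl}(n_i,\mu_i)\big)\le2^K$. Also $\mathrm{kl}(k,\mu)\ge(k-\mu)^2/(2(k\vee\mu))$. So with probability at least $1-e^{-t}$,
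$$\sum_i\frac{(p_i-n_i/n)^2}{p_i\vee(n_i/n)}\le\rho_S .$$
Lemma A.4 with $s=0$ completes (3). The total failure probability is at most $8e^{-t}=\delta$.

**Step 6: the expected mismatch.** Let $\tau\ge n/g$ and condition on the generator. Put $y=gq_i$. Then $\mathbb E[1/(g_i+1)]\le1/y$. Expanding the square around $g_i+1$ gives
$$\mathbb E\frac{(g_i-y)^2}{g_i+1}\le-(y+1)+\frac{(y+1)^2}y=1+\frac1y .$$
The same expectation is at most $\mathrm{Var}(g_i)\le y$, so it is at most $2$. Finally,
$$\chi_\tau\le2\sum_i\frac{(p_i-q_i)^2+(q_i-u_i)^2}{u_i+1/g}.$$
Taking expectations gives $\mathbb E\chi_\tau\le2\Delta^2+4K/g$. ∎

### A.2 Proof of Corollary 3.5

Validity follows from $\sum_{j\ge1}\delta_j<\delta$. If the minimum defining $\rho$ equals $K/n$, use (3) with $j=1$, where $\rho_S\le c\rho$.

Otherwise $g>n$, $m<K$ and $\rho=\Delta^2+K/g+\rho_0$. Choose $j\ge1$ with $\rho<2^j\rho_0\le2\rho$. This $j$ lies in the grid because $\rho\le(K+t)/n\le K\rho_0$.

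Put $t_j=t+j$. Since $m+t_j\le2^j(m+t)\le2^jn\rho_0$, both summands in (5) are at most $1$. So $\tau_j$ is at least each of them. Consequently
$$\tau_j\ge\frac ng,\qquad \frac{m+t_j}{n\tau_j}\le2\rho,\qquad \frac{\sqrt{Kt_j}}n\le2^j\rho_0\le2\rho .$$
By Markov's inequality, $\chi_{\tau_j}\le40\rho$ with probability at least $0.9$. Then (4) gives $\rho_G\le c\rho$. Moreover,
$$\rho\,\frac{K\tau_j}n\le\rho\,\frac Kg+\frac{K(m+t_j)}{n^2}\le5\rho^2+\omega^2.\tag{10}$$
Substituting into (2) completes the proof. ∎

### A.3 Proof of Theorem 3.6

**Part (a).** Work on the event of Appendix A.2, in its second case. Put $x=F(P_0,h)$ and $\kappa=K\tau_j/n$. Here $B_G=\sum_iu_ih_i$. Lemma A.4 with $p$ and $u$ exchanged shows that the right-hand side of (2) is at most
$$x+2\sqrt{\rho_G(x+\kappa)}+3\rho_G .$$
Now use $\rho_G\le c\rho$, (10) and $\rho\le\sqrt{\varepsilon\rho}$. The first case is identical, with $\rho_S$ and $\kappa=0$.

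**Part (b).** It suffices to obtain the two terms in separate instances. We will use $\sqrt{Kt}/n\le\rho$, which follows from (6).

Let $k_0=\lfloor(K-1)/2\rfloor\ge K/4$. For $1\le k\le k_0$, $\gamma\in[0,1)$ and $\sigma\in\{\pm1\}^k$, define
$$p_\sigma(2j-1)=\frac{\varepsilon(1+\gamma\sigma_j)}{2k},\qquad p_\sigma(2j)=\frac{\varepsilon(1-\gamma\sigma_j)}{2k}\quad(j\le k),\qquad p_\sigma(K)=1-\varepsilon .$$
Let $\bar p$ be the distribution with $\gamma=0$. The models used in Steps 1 and 2 are supported on $[2k]$, so their loss is at most $\varepsilon$.

**Step 1: the cost of checking.** Put $k=k_0$, $t_0=\ln(1/\delta)\ge t/2$ and
$$s_1=\frac{t_0\vee\sqrt{kt_0}}{2n}\le\frac\rho2 .$$
Define $\alpha>0$ by $\varepsilon\alpha^2=s_1$, and let $\gamma=\tanh\alpha\ge\alpha/2$. Fix the generator $\bar p$. Let $\mathbb P$ be the law of the data when $P_0=\bar p$. Let $\mathbb Q$ be their law when $P_0=p_\sigma$ with $\sigma$ uniform.

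Let $N_j$ and $Y_j$ be the sum and difference of the real counts in pair $j$. Since $1\pm\gamma=e^{\pm\alpha}/\cosh\alpha$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_j\mathbb E_{\mathbb P}\big[N_j\ln\cosh\alpha-\ln\cosh(\alpha Y_j)\big].$$
This is at most $n\varepsilon\alpha^2/2=ns_1/2$.

For a second estimate, note that given $N_j$, the variable $Y_j$ is a sum of $N_j$ independent signs. The bracket vanishes if $N_j\le1$. Otherwise we use $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$ and $\mathbb E[Y_j^4\mid N_j]\le3N_j^2$. These bound its conditional mean by $\alpha^4N_j(N_j-1)/2$. As $\mathbb EN_j(N_j-1)\le(n\varepsilon/k)^2$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\min\Big\{\frac{ns_1}2,\frac{n^2s_1^2}{2k}\Big\}\le\frac{t_0}4 .$$

Let $\mathcal E$ be the event that some $h$ supported on $[2k]$ has $U(h)\ge F(\bar p,h)+\varepsilon\gamma/2$. Validity, applied to the indicator of $\{p_\sigma>\bar p\}$, gives $\mathbb Q(\mathcal E^c)\le\delta$. Data processing gives $t_0\mathbb P(\mathcal E^c)-\ln2\le t_0/4$, so $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$ the slack is at least $\sqrt{\varepsilon s_1}/4$, and the generator is exact under $\mathbb P$.

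**Step 2: mismatch, sampling and fine-tuning.** Draw $\sigma$ uniformly and put $P_0=p_\sigma$. Consider three cases, the last only if $m\ge1$.

| Case | $k$ | Generator | Data $Y$ | $\varepsilon\gamma^2$ |
|---|---|---|---|---|
| 2 | $k_0$ | $\bar p$ | $S$ | $s_2=\min\{\Delta^2,k/n\}/50$ |
| 3 | $k_0$ | $p_\sigma$ | $(S,G)$ | $s_3=k/(50(n+g))$ |
| 4 | $\min\{k_0,\lfloor m\rfloor\}$ | $p_\sigma$ | $S$ | $s_4=k/(50n)$ |

A case with $s_l=0$ is omitted. In each case $s_l\le\rho/50$, so $\gamma<1/2$. The mismatch is $s_2\le\Delta^2$ in Case 2 and zero in the others.

Flipping one sign gives a per-sample KL divergence of $\frac{\varepsilon\gamma}k\ln\frac{1+\gamma}{1-\gamma}\le4\varepsilon\gamma^2/k$. By Pinsker's inequality, it changes the law of $Y$ by at most $1/5$ in total variation. Hence every estimator of $\sigma_j$ from $Y$ errs with probability at least $2/5$.

Draw $\sigma'$ from the posterior of $\sigma$ given $Y$, using fresh randomness. The Hamming distance $d$ between $\sigma$ and $\sigma'$ has mean at least $2k/5$. Since $d\le k$, we get $\Pr(d\ge k/10)\ge1/3$.

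Conditionally on $\sigma'$, the data have the law of an instance with $P_0=p_{\sigma'}$:

- In Cases 2 and 3, this holds because $(\sigma',Y)$ and $(\sigma,Y)$ have the same law.
- In Case 4, $S$ is i.i.d. from $p_{\sigma'}$, and the generator $p_\sigma$ is drawn from the posterior given $S$. This is a rule selecting among $2^k\le e^m$ generators.

So with probability at least $1/3-\delta\ge1/4$, both $d\ge k/10$ and $U(h)\ge F(p_{\sigma'},h)$ for all $h$. For the indicator $h$ of $\{p_{\sigma'}>p_\sigma\}$, this gives
$$U(h)-F(p_\sigma,h)\ge\frac{d\varepsilon\gamma}k\ge\frac{\sqrt{\varepsilon s_l}}{10}.$$
By averaging, some fixed $\sigma$ attains this with probability at least $1/4$.

Finally,
$$\rho\le\frac{t+\sqrt{Kt}}n+\min\Big\{\Delta^2,\frac Kn\Big\}+\frac{2K}{n+g}+\frac{\min\{m,K\}}n\le c\max_ls_l,$$
where for $m<1$ the last summand is absorbed by $s_1$. This proves the term $\sqrt{\varepsilon\rho}$.

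**Step 3: the term $\omega$.** Put $J=\lceil\ln K\rceil+11$ and $k=\lfloor m/(2J)\rfloor$. If $m>K$, or $K\le1000$, or $k=0$, then $\omega\le c\rho\sqrt{\ln K}$ and Steps 1–2 suffice. Otherwise $m/(4J)\le k\le K/24$.

*Two priors with equal moments.* Define
$$\gamma=\frac{\sqrt{k/K}}{30J^2},\qquad x_j=\frac{j^2}{J^2}\ \ (1\le j\le J),\qquad \Pi(x)=\prod_{j}\Big(1-\frac x{x_j}\Big),$$
and $W(x)=x(x-\gamma)(x-2\gamma)\Pi(x)$. Then $\gamma\le x_1/100$, so $\Pi(\gamma),\Pi(2\gamma)\in[0.9,1]$.

Let $\xi$ be the signed measure with mass $\gamma^2/W'(x)$ at each root $x$ of $W$. By Lagrange interpolation, $\xi$ annihilates all polynomials of degree at most $J+1$. Its masses at $0,\gamma,2\gamma$ are $1/2$, $-1/\Pi(\gamma)$ and $1/(2\Pi(2\gamma))$. Since
$$\prod_{l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac{(J-j)!\,(J+j)!}{2\,(J!)^2}\ge\frac12,$$
we have $|\xi(\{x_j\})|\le3\gamma^2J^4/j^4$.

The negative and positive parts of $\xi$ therefore have a common mass in $[1,2]$. Normalize them to probability measures $\pi_0$ and $\pi_1$ on $[0,1]$. These share their first $J+1$ moments, and $\pi_0$ is supported on $\{\gamma,x_1,\dots,x_J\}$. Moreover,
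$$\pi_0(\{\gamma\}^c)\le\frac k{100K},\qquad \pi_1(\{2\gamma\})\ge\frac14,\qquad \int x\,d\pi_1=\int x\,d\pi_0\le\gamma+5\gamma^2J^2\le2\gamma .$$

*Two scenarios.* For $v\in[0,1]^{K-1}$, let $p_v$ be the distribution proportional to $(v_1,\dots,v_{K-1},1000n)$. Let $\mathcal V$ consist of the vectors in $\{\gamma,x_1,\dots,x_J\}^{K-1}$ with at most $k$ entries different from $\gamma$. Then $|\mathcal V|\le(K(J+1))^k\le e^m$. By Markov's inequality, $\pi_0^{\otimes(K-1)}(\mathcal V)\ge0.99$.

- In scenario A, draw $v$ from $\pi_0^{\otimes(K-1)}$ conditioned on $\mathcal V$, and put $P_0=P_g=p_v$.
- In scenario B, draw $v'\sim\pi_1^{\otimes(K-1)}$ and put $P_0=p_{v'}$. Given $S$, draw $v$ from the posterior of scenario A and put $P_g=p_v$. For each $v'$ this is an instance.

*The scenarios are close.* Expand $e^{-x}x^l/l!$ in powers of $x$ and use the equal moments. The Poisson mixtures under $\pi_0$ and $\pi_1$ are then within total variation
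$$\sum_{l>J+1}\frac{2^l}{l!}\le e^{2e-J}\le\frac{0.01}K .$$
Independent Poisson counts with means $(v,1000n)$ total at least $n$ with probability at least $0.99$. In that case, random ordering and truncation produce $n$ i.i.d. samples from $p_v$.

Accounting for the $K-1$ coordinates, the two truncations and the conditioning on $\mathcal V$, the laws of $S$ in A and B are within $0.04$. The conditional law of $(v,G)$ given $S$ is the same in both. So the laws of $(S,v,G)$ are also within $0.04$.

*The slack.* Note that $K\gamma\le n\omega\le n\varepsilon\le n$. In scenario B, the following hold together with probability at least $0.98-\delta$:

- $U(h)\ge F(p_{v'},h)$ for all $h$, by validity;
- $\sum_iv_i'\le200n$, by Markov's inequality;
- at least $K/8$ entries of $v'$ equal $2\gamma$, by Hoeffding's inequality.

Then $I=\{i:v_i'=2\gamma,\ v_i=\gamma\}$ has at least $K/12$ elements. Its indicator $h$ satisfies $F(p_v,h)\le\varepsilon$ and
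$$U(h)-F(p_v,h)\ge\frac{|I|\gamma}n\Big(\frac2{1200}-\frac1{1000}\Big)\ge\frac{K\gamma}{18000\,n}\ge\frac{c\,\omega}{J^{5/2}} .$$
The existence of an $h$ with this loss and slack depends only on $(S,v,G)$. It therefore has probability at least $0.94-\delta>1/4$ in scenario A. Some fixed $v\in\mathcal V$ gives the required instance, with zero mismatch. ∎

### A.4 Auxiliary Bounds

Write $\mathrm{kl}(k,\mu)=k\ln(k/\mu)-k+\mu=\int_\mu^k\frac{k-x}x\,dx$. We use two known facts.

**Fact 1** (Joag-Dev & Proschan, 1983). If $(n_i)$ is multinomial and the functions $f_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_if_i(n_i)\le\prod_i\mathbb Ef_i(n_i)$.

**Fact 2** (Chernoff's bound; see Agrawal, 2022, Corollary 2.9). Let $N$ be binomial with mean $\mu$. Let $Y$ be either $\mathrm{kl}(N,\mu)\mathbf 1\{N\ge\mu\}$ or $\mathrm{kl}(N,\mu)\mathbf 1\{N\le\mu\}$. Then $\Pr(Y\ge x)\le e^{-x}$ for $x\ge0$. Consequently $\mathbb Ee^{Y/2}\le2$ and $\mathbb Ee^{\mathrm{kl}(N,\mu)/2}\le3$.

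**Lemma A.1.** *We have $\Phi'(0)=0$ and, on $[0,n]$,*
$$\frac1{2(1+x)}\le\Phi''(x)\le\min\Big\{1,\frac1x\Big\}\le\frac2{1+x}.$$
*For $0<\mu\le n$ and integers $0\le k\le n$, we have $-1\le\beta(k,\mu)\le\mathrm{kl}(k,\mu)$.*

*Proof.* Differentiating the binomial expectation gives
$$\Phi'(x)=\mathbb EH_{\mathrm{Bin}(n-1,x/n)},\qquad \Phi''(x)=\frac{n-1}n\,\mathbb E\frac1{1+\mathrm{Bin}(n-2,x/n)} .$$
The lower bound on $\Phi''$ is Jensen's inequality. The upper bound uses $\mathbb E[1/(1+\mathrm{Bin}(l,y))]\le1/((l+1)y)$.

Next,
$$\beta(k,\mu)=\psi(k)-\Phi(k)+\int_\mu^k(k-x)\Phi''(x)\,dx,$$
and the integral lies in $[0,\mathrm{kl}(k,\mu)]$. It remains to show $0\le\Phi(k)-\psi(k)\le1$, which is trivial for $k=0$.

For $k\ge1$, the quantity $\psi(y)-\psi(k)-H_k(y-k)$ equals $\sum_{j=k}^{y-1}(H_j-H_k)$ if $y\ge k$, and $\sum_{l=y+1}^k(l-y)/l$ if $y<k$. In both cases it lies in $[0,(y-k)^2/k]$. Take the expectation over $y\sim\mathrm{Bin}(n,k/n)$, which has mean $k$ and variance at most $k$. ∎

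**Lemma A.2.** *If $|z_i|\le1/4$ for all $i$, then*
$$\ln\mathbb E\exp\Big(\sum_iz_i\beta(n_i,\mu_i)\Big)\le64\sum_iz_i^2\bar\mu_i^2 .$$

*Proof.* Fix one area, with count $N$ and mean $\mu$. Put $f(k)=\beta(k,\mu)-\min_{0\le l\le n}\beta(l,\mu)$. We first show
$$\mathbb E\big[e^{f(N)/2}-1-f(N)/2\big]\le4\bar\mu^2.\tag{11}$$
If $\mu>1$, Lemma A.1 gives $f\le1+\mathrm{kl}(\cdot,\mu)$. By Fact 2, the left side is at most $3\sqrt e-1<4$.

If $\mu\le1$, then $0\le\Phi'(\mu)\le\mu$. The increments of $\beta$ are $H_k-\Phi'(\mu)$, so $f(1)=0$, $f(0)\le\mu$, and $f(k)\le\psi(k)$ for $k\ge2$. From $H_j\le\ln(2j+1)$ we get $e^{\psi(k)}\le2^{k-1}k!$. Also $\Pr(N=k)\le\mu^2/k!$ for $k\ge2$. By the Cauchy–Schwarz inequality, the left side of (11) is at most
$$\mu^2\Big(0.15+\sum_{k\ge2}\sqrt{\frac{2^{k-1}}{k!}}\Big)\le\mu^2\Big(0.15+\sqrt{\sum_{k\ge2}\frac{4^k}{k!}\cdot\sum_{k\ge2}2^{-k-1}}\Big)<4\mu^2 .$$

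Since $f$ is convex, it is the sum of a nondecreasing and a nonincreasing function, both between $0$ and $f$. Let $Y$ be either one evaluated at $N$. For $|s|\le1/2$, comparing power series and using (11) gives
$$\ln\mathbb Ee^{s(Y-\mathbb EY)}\le\mathbb E[e^{sY}-1-sY]\le4s^2\,\mathbb E[e^{Y/2}-1-Y/2]\le16s^2\bar\mu^2 .$$

Because $\mathbb E\beta(N,\mu)=0$, the variable $\beta(N,\mu)$ is the sum of the two centered parts. So $\sum_iz_i\beta(n_i,\mu_i)=A_++A_-$, where $A_+$ collects one nondecreasing centered term per area and $A_-$ one nonincreasing term. Fact 1 gives $\ln\mathbb Ee^{2A_\pm}\le64\sum_iz_i^2\bar\mu_i^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma A.3.** *For $\mu,\lambda\in[0,n]$, define $b$ and $\eta$ as in Appendix A.1, and put $\Gamma(\sigma)=\sigma b+\mu(e^{\sigma\eta}-1-\sigma\eta)$. For $0\le\sigma\le1/2$,*
$$\Gamma(-\sigma)\le-\frac{\sigma(\mu-\lambda)^2}{12\,(1+(\mu\vee\lambda))},\qquad \Gamma(\sigma)\le\frac{4\sigma(\mu-\lambda)^2}{1+\lambda}.$$

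*Proof.* Put $\eta(x)=\Phi'(\mu)-\Phi'(x)$. The function $\Gamma$ vanishes at $\lambda=\mu$. Differentiating in $\lambda$ shows that, for every real $\sigma$,
$$\Gamma(\sigma)=\sigma\int_\lambda^\mu\Phi''(x)\big[\mu e^{\sigma\eta(x)}-x\big]\,dx .$$

Since $\Phi''(x)\le1/x$, the number $\mu e^{-\sigma\eta(x)}$ lies between $\mu$ and $\sqrt{\mu x}$. So $\mu e^{-\sigma\eta(x)}-x$ has the sign of $\mu-x$, and its absolute value is at least $|\sqrt{\mu x}-x|$. The first claim follows from the lower bound on $\Phi''$ and
$$\int_\lambda^\mu(\sqrt{\mu x}-x)\,dx=\frac{(\sqrt\mu-\sqrt\lambda)^2(\mu+2\sqrt{\mu\lambda}+3\lambda)}6\ge\frac{(\mu-\lambda)^2}6 .$$

Since $\Phi''(x)\le2/(1+x)$, the number $e^{\sigma\eta(x)}$ lies between $1$ and $(1+\mu)/(1+x)$. The integrand of $\Gamma(\sigma)$ is therefore at most $2|\mu-x|(1+\mu+x)/(1+x)^2$ in absolute value.

- If $\lambda\le x\le\mu$, this is at most $4(\mu-\lambda)(1+\mu)/(1+x)^2$.
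- If $\mu\le x\le\lambda$, it is at most $4(x-\mu)/(1+x)\le4(\lambda-\mu)/(1+\lambda)$.

Either bound integrates to $4(\mu-\lambda)^2/(1+\lambda)$. ∎

**Lemma A.4.** *Let $p,u$ be probability vectors and $s\ge0$, and suppose $\sum_i(p_i-u_i)^2/((p_i\vee u_i)+s)\le\varrho$. For $a\in[0,1]^K$, put $x=\sum_ip_ia_i$ and $y=\sum_iu_ia_i$. Then*
$$\sqrt{x+Ks}\le\sqrt{y+Ks}+\sqrt\varrho,\qquad x\le y+\sqrt{\varrho(y+Ks)}+\varrho .$$

*Proof.* We may assume $x>y$. By the Cauchy–Schwarz inequality,
$$x-y\le\sum_{i:\,p_i>u_i}(p_i-u_i)a_i\le\sqrt{\varrho\sum_i(p_i+s)a_i^2}\le\sqrt{\varrho(x+Ks)}.$$
Dividing by $\sqrt{x+Ks}+\sqrt{y+Ks}$ gives the first claim. Substituting it into the last display gives the second. ∎
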